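\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hphi}{\widehat{\phi}}
\DeclareMathOperator{\av}{av}

\title{A short proof of the error bound for learning interaction kernels\\ in heterogeneous systems of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
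The interaction laws of a system of agents can be estimated from independent trajectories by least squares. Lu, Maggioni and Tang established a concentration estimate for this estimator under a coercivity condition, and deduced its consistency and rate of convergence. We give a short, self-contained proof of these results. Optimality of the estimator forces a product, with one factor for each trajectory, to be at least one. For a fixed kernel of large excess risk, the same product has exponentially small mean. Markov's inequality and a union bound complete the argument, with no variance estimate and no concentration theorem. The required number of trajectories is smaller than in the original estimate. Examples show that the printed estimate needs two corrections: coercivity must refer to differences of kernels, and with three or more types of agents the coefficient of the approximation error must grow with the number of types. We determine the sharp coefficient.
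\end{abstract}

\section{Introduction}

Models in which agents influence one another in pairs are used throughout the physical, biological and social sciences, and their interaction laws often have to be inferred from observed motion. Nonparametric estimators were studied in \citet{BFHM} for one trajectory of many agents, and in \citet{LZTM} for many trajectories of a fixed number of agents. The theory for several types of agents is due to \citet{LMT}, hereafter LMT. It has been extended to stochastic systems (see \citet{LMTs}) and to second-order systems (see \citet{MTZM}). For a static model with noise, \citet{WSL} avoid covering arguments by using a matrix Chernoff inequality; their result concerns a modified estimator on linear spaces rather than least squares on general convex sets.

Several methods are available for least squares on a convex set. LMT follow \citet{CS}, whose argument goes back to \citet{LBW}: bound the variance of the excess loss by its mean, apply Bernstein's inequality to a ratio of deviations, and show that this ratio is stable under perturbation. For exp-concave losses, \citet{Mehta} combines a net with the central condition of \citet{vE}, which in turn yields the variance bound. The offset method of \citet{LRS} and \citet{KRV} starts, as we do, from the optimality of the empirical minimizer, and continues by symmetrization and estimates for offset Rademacher processes.

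We consider $N$ agents in $\R^d$, divided into $K$ types $C_1,\dots,C_K$ of sizes $N_1,\dots,N_K\ge1$. For a state $X=(x_i)_{i=1}^N$ and a family $g=(g_{kk'})_{k,k'=1}^K$ of functions on $\R_+$, set
\[
 f_g(X)_i=\sum_{k'=1}^K\frac1{N_{k'}}\sum_{j\in C_{k'}}g_{kk'}(|x_j-x_i|)(x_j-x_i)\quad(i\in C_k),
 \qquad
 \|X\|_\cS^2=\sum_{k=1}^K\frac1{N_k}\sum_{i\in C_k}|x_i|^2 .
\]
The agents obey $\dot X=f_\phi(X)$ for an unknown kernel $\phi$. Positions and velocities are recorded at times $0=t_1<\dots<t_L$ along $M$ trajectories $X^{(m)}$, whose initial states are independent with law $\mu_0$. The estimator $\hphi=\hphi_{M,\cH}$ is any minimizer, over a hypothesis space $\cH$, of the error functional
\begin{equation}\label{e:EM}
 \cE_M(g)=\frac1{ML}\sum_{m=1}^M\sum_{l=1}^L\big\|\dot X^{(m)}(t_l)-f_g(X^{(m)}(t_l))\big\|_\cS^2 .
\end{equation}
The problem is to bound the error $\hphi-\phi$ in terms of $M$ and $\cH$.

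\subsection{Contribution and main results}

Our contribution is a short proof of the main estimate of LMT (their Theorem 4, our Theorem~\ref{t:main}). Their consistency and rate theorems (their Theorems 5 and 6) follow from it in a few lines. Let $\ell_m(g)$ be the suitably scaled loss of $g$ on the $m$-th trajectory. By definition, $\sum_m(\ell_m(\psi)-\ell_m(\hphi))\ge0$ for all $\psi\in\cH$. When $\cH$ is convex, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ strengthens this to
\begin{equation}\label{e:product}
 \prod_{m=1}^M\big(1+\ell_m(\psi)-\ell_m(\hphi)\big)\ge1 .
\end{equation}
Each factor is affine in the losses. If $\hphi$ is replaced by a fixed kernel, the mean of the product is therefore determined exactly by the difference of the two risks, and Markov's inequality applies at once. This removes the variance bound, Bernstein's inequality and the ratio estimates of LMT. It needs neither the central condition nor symmetrization. The whole probabilistic argument is the proof of Proposition~\ref{p:risk}, and coercivity enters only afterwards, in a deterministic step.

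Two corrections to the printed statement of LMT are unavoidable (see Section~\ref{s:discussion}).
\begin{itemize}
\item[(i)] LMT assume coercivity on $\cH$, but their proof applies it to elements of both $\cH-\cH$ and $\cH-\phi$. We assume it on just one of these two sets, and either will do. When $\cH=-\cH$, as in their rate theorem, their literal hypothesis suffices.
\item[(ii)] Their coefficient $2$ of the squared approximation error is valid for $K\le2$, where we recover it, and is false for every $K\ge3$. The sharp leading coefficient is $K-\frac12$.
\end{itemize}

\subsection{Discussion}

Up to constants, Proposition~\ref{p:risk} is a bound of the known type of \citet{LBW} and \citet{CS}; only its derivation is offered as new. The ingredients also have precedents. The use of empirical optimality in place of a variance condition is the idea of \citet{LRS}. The scalar inequality behind \eqref{e:product} is a relative of the tangent inequality for exp-concave losses in \citet{HAK}. Products of affine factors are the weights of the Prod algorithm of \citet{CMS}, and Markov's inequality for products is a standard tool in likelihood theory (see \citet{BC}). We are not aware of an earlier proof that passes directly through \eqref{e:product}. The rescaling in Section~\ref{s:proofmain} comes from a proof of the identity $\|P\|=\|I-P\|$ for oblique projections (see \citet{Szyld}), an identity that \citet{XZ} used to sharpen Galerkin error bounds.

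As in the convergence theorems of LMT, coercivity is a hypothesis here. We make no claim that the rates are optimal for noiseless data.

\subsection{Notation}

A \emph{kernel} is a family $g=(g_{kk'})$ of bounded Borel functions on $\R_+$ that vanish beyond a fixed $R>0$. Since \eqref{e:EM} evaluates kernels at points, we use the norm $\|g\|_\infty=\max_{k,k'}\sup_r|g_{kk'}(r)|$. Compactness refers to this norm, and $\cN(\cH,\eta)$ is the least number of closed balls of radius $\eta$, with arbitrary centers, that cover $\cH$. The admissible set $\cK_{R,S}$ consists of the kernels with $\|g_{kk'}\|_\infty+\mathrm{Lip}[g_{kk'}]\le S$ for all $k,k'$. It is symmetric, convex and compact. We assume throughout that $\phi\in\cK_{R,S}$, so that $f_\phi$ is Lipschitz and the trajectories are well defined. When taking expectations, we assume that $\hphi$ is chosen measurably.

\subsection{Outline}

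Section~\ref{s:theory} states the results and derives the rates. Section~\ref{s:discussion} gives the two examples. The main theorem is proved in the Appendix, which relies only on the definitions.

\section{Learning theory}\label{s:theory}

\subsection{Measures and norms adapted to the dynamics}

Let $\rho^{kk'}$ be the law of $|x_j(t_l)-x_i(t_l)|$ when, independently, $X(0)\sim\mu_0$, the index $l$ is uniform, and $(i,j)$ is uniform among the pairs in $C_k\times C_{k'}$ with $i\ne j$. If there is no such pair, set $\rho^{kk'}=0$. Errors are measured in the Hilbert seminorm
\[
 \|g\|_\rho^2=\sum_{k,k'}\int|g_{kk'}(r)r|^2\,\rho^{kk'}(dr),
\]
which LMT denote by $\|g(\cdot)\cdot\|^2_{L^2(\rho_T^L)}$. Clearly $\|g\|_\rho\le KR\|g\|_\infty$. Define also
\[
 Q(g,h)=\frac1L\sum_{l=1}^L\E\big\langle f_g(X(t_l)),f_h(X(t_l))\big\rangle_\cS,\qquad Q(g)=Q(g,g).
\]
Since $f_g$ is linear in $g$, the risk $\cE_\infty(g):=\E\,\cE_M(g)$ equals $Q(g-\phi)$.

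\begin{lemma}\label{l:bounds}
Let $\Lambda=K-\frac12$. For every kernel $g$ and every state $X$,
\[
 \|f_g(X)\|_\cS^2\le K^3R^2\|g\|_\infty^2,\qquad Q(g)\le\Lambda\|g\|_\rho^2 .
\]
\end{lemma}

\subsection{Learnability and coercivity}

\begin{definition}[Coercivity condition]
The coercivity condition holds on a set $\mathcal G$ of kernels, with constant $c\in(0,\Lambda]$, if $Q(g)\ge c\|g\|_\rho^2$ for all $g\in\mathcal G$.
\end{definition}

By Lemma~\ref{l:bounds}, the restriction $c\le\Lambda$ is automatic unless $\|\cdot\|_\rho$ vanishes on $\mathcal G$. If $\cH$ is convex and $\cH=-\cH$, then $\cH-\cH=2\cH$, so coercivity on $\cH$ and on $\cH-\cH$ are the same condition.

\subsection{Consistency and rate of convergence}

\begin{theorem}[Concentration estimate]\label{t:main}
Let $\cH$ be a compact convex set of kernels, with $\|g\|_\infty\le S_0$ on $\cH$ for some $S_0\ge S$. Suppose that the coercivity condition holds with constant $c$ on $\cH-\phi$ or on $\cH-\cH$. Let $\epsilon>0$, $0<\delta<1$ and
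\begin{equation}\label{e:M}
 M\ge\frac{32S_0^2R^2K^3}{\epsilon}\Big(\log\cN\Big(\cH,\frac{\epsilon}{16S_0R^2K^3}\Big)+\log\frac1\delta\Big).
\end{equation}
Then, with probability at least $1-\delta$, every minimizer $\hphi$ of $\cE_M$ over $\cH$ satisfies
\begin{equation}\label{e:main}
 \sqrt c\,\|\hphi-\phi\|_\rho\le\sqrt\Lambda\,\inf_{\psi\in\cH}\|\psi-\phi\|_\rho+\sqrt\epsilon .
\end{equation}
\end{theorem}

To recover the estimate of LMT, assume their sample size condition
\[
 M\ge\frac{1152S_0^2R^2K^4}{c\,\epsilon}\Big(\log\cN\Big(\cH,\frac{\epsilon}{48S_0R^2K^4}\Big)+\log\frac1\delta\Big).
\]
Since $c\le K$, this implies \eqref{e:M} with $\epsilon/2$ in place of $\epsilon$. Squaring \eqref{e:main} and using $(x+y)^2\le\frac43x^2+4y^2$, we obtain
\begin{equation}\label{e:LMT}
 c\|\hphi-\phi\|_\rho^2\le\frac{4K-2}{3}\inf_{\psi\in\cH}\|\psi-\phi\|_\rho^2+2\epsilon .
\end{equation}
LMT state \eqref{e:LMT} with $2$ in front of the infimum. Their inequality thus follows whenever $K\le2$ or $\phi\in\cH$. Example~\ref{x:constant} shows that it can fail otherwise.

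\begin{theorem}[Consistency]\label{t:consistency}
Let $(\cH_M)$ be compact convex sets of kernels with totally bounded union, such that $\inf_{\psi\in\cH_M}\|\psi-\phi\|_\infty\to0$. Suppose that for each $M$ the coercivity condition holds on $\cH_M-\phi$ or on $\cH_M-\cH_M$, with $c$ independent of $M$. Then $\|\hphi_{M,\cH_M}-\phi\|_\rho\to0$ almost surely.
\end{theorem}

\begin{theorem}[Rates]\label{t:rate}
(a) If $\cH=\cK_{R,S}$ and the coercivity condition holds on $\cH$ with constant $c$, then
\[
 \E\|\hphi-\phi\|_\rho\le C(K,S,R)\,c^{-1/2}M^{-1/4}.
\]
(b) Let $(\cL_n)_{n\ge1}$ be linear spaces of kernels such that, for some $c_0,c_1,s>0$,
\[
 \dim\cL_n\le c_0K^2n,\qquad\inf_{\psi\in\cL_n}\|\psi-\phi\|_\infty\le c_1n^{-s}.
\]
Suppose that the coercivity condition holds on $\bigcup_n\cL_n$ with constant $c$. For $M\ge2$, take $n=\lceil(M/\log M)^{1/(2s+1)}\rceil$ and $\cH=\{g\in\cL_n:\|g\|_\infty\le c_1+S\}$. Then
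\[
 \E\|\hphi-\phi\|_\rho\le C(K,S,R,c_0,c_1)\,c^{-1/2}\Big(\frac{\log M}{M}\Big)^{\frac{s}{2s+1}}.
\]
\end{theorem}

Any $n$ of the same order gives the same rate. The bounds of LMT have $c^{-1}$ in place of $c^{-1/2}$, and follow because $c\le K$.

\begin{proof}
In both cases $\cH$ is symmetric, so Theorem~\ref{t:main} applies, with $S_0=S$ or $S_0=c_1+S$. Put $D=16S_0^2R^2K^3$, $\beta=\inf_{\psi\in\cH}\|\psi-\phi\|_\rho$ and $Y=(\sqrt c\,\|\hphi-\phi\|_\rho-\sqrt\Lambda\,\beta)_+$. For $\eta,x>0$ the theorem gives
\[
 P\{Y^2>D\eta/S_0+2Dx/M\}\le\min\{1,\cN(\cH,\eta)e^{-x}\}.
\]
Integrating in $x$ and using $\E Y\le(\E Y^2)^{1/2}$, we find
\begin{equation}\label{e:mean}
 \sqrt c\;\E\|\hphi-\phi\|_\rho\le\sqrt\Lambda\,\beta+\Big(\frac{D\eta}{S_0}+\frac{2D}{M}\big(1+\log\cN(\cH,\eta)\big)\Big)^{1/2}.
\end{equation}

For part (a), $\beta=0$. Round each component of a kernel to the nearest multiple of $\eta$ on a grid of mesh $\eta/(2S)$. This gives a step function within distance $\eta$, whose jumps lie in $\{0,\pm\eta\}$. Hence $\cN(\cH,\eta)\le\big((2+2S/\eta)\,3^{2SR/\eta}\big)^{K^2}$. Take $\eta=M^{-1/2}$ in \eqref{e:mean}.

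For part (b), a best uniform approximation to $\phi$ from $\cL_n$ lies in $\cH$, so $\beta\le KRc_1n^{-s}$. Comparing volumes of balls gives $\cN(\cH,\eta)\le(1+2S_0/\eta)^{c_0K^2n}$. With $\eta=1/M$, the right side of \eqref{e:mean} is at most $C\big(n^{-s}+\sqrt{n\log M/M}\big)$, and the choice of $n$ gives the claim.
\end{proof}

\section{Discussion of the coercivity condition and the constant}\label{s:discussion}

The following examples justify the two corrections. They are not used in the proofs. In both, $R=2$, $S$ is sufficiently large, and $\mu_0$ is a point mass.

\begin{example}[Coercivity on $\cH$ alone is insufficient]\label{x:literal}
Let $K=L=1$, and place four agents at the vertices of a unit square. Then
\[
 Q(g)=\tfrac18\big(g(1)+g(\sqrt2)\big)^2,\qquad\|g\|_\rho^2=\tfrac23\big(g(1)^2+g(\sqrt2)^2\big).
\]
Choose admissible kernels $\phi_0,\phi_1$ whose values at $(1,\sqrt2)$ are $(1,0)$ and $(0,1)$, and let $\cH$ be the segment joining them. Coercivity holds on $\cH$ with $c=3/16$. Since $Q(\phi_0-\phi_1)=0$, the two kernels generate identical data, although $\|\phi_0-\phi_1\|_\rho^2=4/3$. No estimator is consistent for both.
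\end{example}

\begin{example}[The constant $\Lambda$ is sharp]\label{x:constant}
Place $N_1\ge2$ agents of type $1$ at the vertices of a regular simplex with unit edges, centered at the origin. Its circumradius $\sigma$ satisfies $\sigma^2=(N_1-1)/(2N_1)$. Place all other agents at the origin and take $\phi=0$, so that nothing moves. Choose an admissible $g$ with $g_{11}(1)=\sigma$, with $g_{1k}(\sigma)=1/\sigma$ for $k\ge2$, and with all other components zero. Put $\kappa=K-1+\sigma^2$. Then $f_g(X)_i=-\kappa x_i/\sigma$ for $i\in C_1$, so $Q(g)=\kappa^2$, while $\|g\|_\rho^2=\kappa$.

For $\cH=\{tg:1\le t\le2\}$, coercivity holds with $c=\kappa$ on each of $\cH$, $\cH-\phi$ and $\cH-\cH$. For every $M$ we have $\hphi=g$, and hence
\[
 c\|\hphi-\phi\|_\rho^2=\kappa\inf_{\psi\in\cH}\|\psi-\phi\|_\rho^2>0,\qquad\kappa=\Lambda-\frac1{2N_1}.
\]
Since $\epsilon$ may be arbitrarily small and $N_1$ arbitrarily large, $\Lambda$ cannot be lowered in \eqref{e:main}. For $K\ge3$ we have $\kappa>2$, which rules out the coefficient $2$ in \eqref{e:LMT}.
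\end{example}

\section{Appendix: proofs}

\subsection{Bounds on the velocity field}

\begin{proof}[Proof of Lemma~\ref{l:bounds}]
For $(i,j)\in C_k\times C_{k'}$ put $F_{ij}=g_{kk'}(|x_j-x_i|)(x_j-x_i)$, and write $\av_{kk'}$ for the average over $C_k\times C_{k'}$. With $V=(v_i)=f_g(X)$, we have $\|V\|_\cS^2=\sum_{k,k'}\av_{kk'}\langle F_{ij},v_i\rangle$. When $k=k'$, the identity $F_{ji}=-F_{ij}$ lets us replace $v_i$ by $(v_i-v_j)/2$, whose mean square is at most half that of $v_i$. The Cauchy--Schwarz inequality then gives
\[
 \|V\|_\cS^4\le\Lambda\|V\|_\cS^2\sum_{k,k'}\av_{kk'}|F_{ij}|^2,
 \qquad\text{so}\qquad
 \|V\|_\cS^2\le\Lambda\sum_{k,k'}\av_{kk'}|F_{ij}|^2 .
\]
The first bound follows from $|F_{ij}|\le R\|g\|_\infty$. For the second, take $X=X(t_l)$, average over $l$ and $X(0)$, and note that $F_{ii}=0$.
\end{proof}

\subsection{The excess risk of the estimator}

\begin{proposition}\label{p:risk}
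Let $\cH$ be a compact convex set of kernels bounded by $S_0\ge S$, and let $D=16S_0^2R^2K^3$ and $\epsilon>0$. Outside an event of probability at most $\cN(\cH,S_0\epsilon/D)\,e^{-M\epsilon/(2D)}$, every minimizer $\hphi$ of $\cE_M$ over $\cH$ satisfies
\begin{equation}\label{e:risk}
 \cE_\infty(\hphi)\le\min_\cH\cE_\infty+\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
Define i.i.d.\ linear maps $A_mg=(DL)^{-1/2}\big(f_g(X^{(m)}(t_l))\big)_{l=1}^L$, with values in the Euclidean space with norm $|\cdot|^2=\sum_l\|\cdot\|_\cS^2$. Put $\ell_m(g)=|A_m(g-\phi)|^2$, so that $\cE_M=\frac DM\sum_m\ell_m$ and $\cE_\infty=D\,\E\ell_m$. By Lemma~\ref{l:bounds}, $|A_mg|\le\|g\|_\infty/(4S_0)$. For kernels $g,h$ bounded by $S_0$, it follows that
\begin{equation}\label{e:lip}
 |A_m(g-h)|\le\tfrac12,\qquad 0\le\ell_m(g)\le\tfrac14,\qquad|\ell_m(g)-\ell_m(h)|\le\frac{\|g-h\|_\infty}{4S_0}.
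\end{equation}
In particular $\cE_\infty$ is continuous. Let $\psi$ minimize it over $\cH$.

\emph{The product inequality.} Put $a_m=A_m(\hphi-\phi)$, $b_m=A_m(\psi-\hphi)$ and $z_m=2\langle a_m,b_m\rangle$. Since $\cH$ is convex, the function $t\mapsto\sum_m|a_m+tb_m|^2$ attains its minimum over $[0,1]$ at $0$. Hence $\sum_mz_m\ge0$. By \eqref{e:lip} we have $|z_m|\le|b_m|\le\frac12$, so
\[
 e^{z_m}\le1+z_m+z_m^2\le1+2\langle a_m,b_m\rangle+|b_m|^2=1+\ell_m(\psi)-\ell_m(\hphi).
\]
Multiplying over $m$ gives \eqref{e:product}.

\emph{Markov's inequality.} Put $\tau=\epsilon/(4D)$, and fix a minimal cover of $\cH$ by balls of radius $4S_0\tau=S_0\epsilon/D$. Truncating the centers to $[-S_0,S_0]$ preserves the cover, so we may assume that they are bounded by $S_0$. Suppose that \eqref{e:risk} fails, and let $h$ be the center of a ball containing $\hphi$. By \eqref{e:lip} and \eqref{e:product},
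\[
 \cE_\infty(h)>\cE_\infty(\psi)+3D\tau
 \qquad\text{and}\qquad
 W_h:=\prod_{m=1}^M\big(1+\tau+\ell_m(\psi)-\ell_m(h)\big)\ge1 .
\]
For each fixed center $h$ satisfying the first inequality, the factors of $W_h$ are independent and positive, with mean at most $1-2\tau\le e^{-2\tau}$. Therefore
\[
 P\{W_h\ge1\}\le\E W_h\le e^{-2\tau M}=e^{-M\epsilon/(2D)}.
\]
Summing over these centers proves the proposition.
\end{proof}

\subsection{Convergence of the estimators}\label{s:proofmain}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:M} and Proposition~\ref{p:risk}, inequality \eqref{e:risk} holds with probability at least $1-\delta$. Assume that it holds, and let $\psi\in\cH$ be arbitrary. If coercivity holds on $\cH-\phi$, then by Lemma~\ref{l:bounds}
\[
 c\|\hphi-\phi\|_\rho^2\le Q(\hphi-\phi)\le Q(\psi-\phi)+\epsilon\le\Lambda\|\psi-\phi\|_\rho^2+\epsilon,
\]
which implies \eqref{e:main}.

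Suppose instead that coercivity holds on $\cH-\cH$. Let $\phi_*$ minimize $\cE_\infty$ over $\cH$, and put $u=\phi_*-\phi$. By convexity, $Q(u,g-\phi_*)\ge0$ for all $g\in\cH$. Taking $g=\hphi$ gives
\[
 c\|\hphi-\phi_*\|_\rho^2\le Q(\hphi-\phi_*)\le\cE_\infty(\hphi)-\cE_\infty(\phi_*)\le\epsilon .
\]
Taking $g=\psi$ gives $Q(u,v)\le0$, where $v=\phi_*-\psi\in\cH-\cH$. Since $u-v=\psi-\phi$, the triangle inequality reduces \eqref{e:main} to the claim $c\|u\|_\rho^2\le\Lambda\|u-v\|_\rho^2$. This is clear if $\|u\|_\rho$ or $\|v\|_\rho$ vanishes, because $c\le\Lambda$. Otherwise put $t=\|u\|_\rho/\|v\|_\rho$ and expand the squares:
\[
 \Lambda\|u-v\|_\rho^2=\Lambda\|u/t-tv\|_\rho^2\ge Q(u/t-tv)\ge t^2Q(v)\ge c\|u\|_\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:consistency}]
Let $S_0\ge S$ bound $\mathcal U=\bigcup_M\cH_M$, and fix $\epsilon>0$. We have $\cN(\cH_M,\eta)\le\cN(\mathcal U,\eta)<\infty$ for every $\eta>0$, so \eqref{e:M} holds with $\delta=M^{-2}$ for all large $M$. The infimum in \eqref{e:main} tends to zero. By Theorem~\ref{t:main} and the Borel--Cantelli lemma, $\limsup_M\|\hphi_{M,\cH_M}-\phi\|_\rho\le\sqrt{\epsilon/c}$ almost surely. Let $\epsilon$ tend to zero along a sequence.
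\end{proof}

\end{document}
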